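# ON THE ASYMPTOTIC CLASSES OF KERNELS WITH CONVERGENT CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A Legendre kernel $\upsilon$ on the half-line induces the penalty $\operatorname{trace}\upsilon(X)$, and hence a central path for each strictly feasible semidefinite program with a nonempty compact optimal set. We determine exactly which behaviours of $\upsilon'$ at $0$, up to asymptotic equivalence, force all these paths to converge. The answer is the same for linear and for convex analytic objectives. For the primal path, $k(s)=-s\upsilon'(s)$ must have a finite limit. For the primal-dual path, $k$ must also vary slowly, and $k(s^a)/k(s)$ must have a finite limit for every rational $a\in(0,1)$. Thus the class of the logarithm qualifies, while the classes of the entropy and of the powers do not. Contrary to a published theorem, analyticity of the kernel is not sufficient. For the power barriers we find the exact order at which an oscillating perturbation destroys convergence. The primal classification also holds for the Cauchy trajectories of linear objectives.

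*Keywords:* semidefinite programming, central paths, penalty/barrier functions, regular variation, o-minimal structures, Cauchy trajectories

*Classification:* 90C22, 90C51, 26A12

## 1. INTRODUCTION

Penalty and barrier methods for semidefinite programming (SDP) follow a curve of approximate solutions, the central path. Its cluster points are optimal under mild assumptions (Auslender and Ramírez [2]). Whether it converges is a harder question, and the answer depends on the scalar kernel $\upsilon$ that generates the penalty.

In linear programming, convergence is known for wide families of kernels; see Auslender et al. [1] and Iusem et al. [12]. For linear SDP with the logarithmic kernel it is due to Kojima et al. [13] and Halická et al. [11]. Graña Drummond and Peterzil [10] treated analytic convex data by o-minimal methods. For kernels that are finite at $0$, the primal path converges (Cruz Neto et al. [7], López and Ramírez [14]). In the opposite direction, Gilbert et al. [9] built oscillating logarithmic paths from smooth convex data, and Bolte and Pauwels [5] built a Legendre function on a square whose central path diverges. Neither construction concerns a spectral penalty with a linear objective.

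For general kernels, [14, Theorem 3.5] asserts that the primal-dual path converges whenever the kernel and the objective are analytic. The argument indicated there uses curve selection for semianalytic sets. But a kernel is singular at $0$, so the relevant set need not be semianalytic at the end of the path. The assertion is in fact false (Example 5.5).

Our purpose is to find the right hypothesis. Call two kernels *equivalent* if the quotient of their derivatives tends to $1$ at $0$. Put $k(s)=-s\upsilon'(s)$, and consider the following conditions as $s\to0^+$.

**(K1)** $k(s)$ has a finite limit $\kappa$.

**(K2)** $k(\lambda s)/k(s)\to1$ for every $\lambda>0$, and $k(s^a)/k(s)$ has a finite limit $\omega(a)$ for every rational $a\in(0,1)$.

Both depend only on the equivalence class, and (K2) is automatic if $\kappa>0$. We consider strictly feasible problems with a convex analytic objective and a nonempty compact optimal set. We prove that (K1) makes every primal path converge, and that (K1) and (K2) together make every primal-dual path converge. The kernel need not be analytic or definable. Conversely, if the corresponding condition fails, then the corresponding path diverges for some equivalent analytic kernel and some *linear* SDP.

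For kernels of logarithmic growth, in a sense that includes all self-concordant barriers, the conditions are necessary for the given kernel itself. Outside this range we do not classify individual kernels. We give a sufficient condition there, and show that its order is sharp for the power barriers.

Section 2 fixes the setting. Section 3 contains the convergence results, and Section 4 the necessary conditions. Section 5 combines them, and ends with Cauchy trajectories and examples.

## 2. PRELIMINARIES

### 2.1. Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product and its norm. For $Y\succ0$, put $\|H\|_Y=\|Y^{-1/2}HY^{-1/2}\|$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. In a limiting process, $A\lesssim B$ means that eventually $A\le CB$, $A\asymp B$ means $A\lesssim B\lesssim A$, and $A\sim B$ means $A=(1+o(1))B$.

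Scalar functions act on matrices through their eigenvalues. Let $X,Y$ have eigenvalues $x_i,y_j$, and let $P_{ij}$ be the squared inner products of the corresponding vectors of two orthonormal eigenbases. The matrix $P$ is doubly stochastic. As in the classical proof of Klein's inequality, expansion gives
$$
\begin{aligned}
\langle \phi(X)-\psi(Y),Y-X\rangle&=\sum_{i,j}P_{ij}\,(\phi(x_i)-\psi(y_j))(y_j-x_i),\\
\|\phi(X)-\psi(Y)\|^2&=\sum_{i,j}P_{ij}\,(\phi(x_i)-\psi(y_j))^2 .
\end{aligned}\tag{1}
$$
If $A\in\mathcal S^2$ has eigenvalues $\Lambda>\sigma$, then
$$
\phi(A)=\phi(\Lambda)I+\beta(\Lambda I-A),\qquad \beta=\frac{\phi(\sigma)-\phi(\Lambda)}{\Lambda-\sigma}.\tag{2}
$$

### 2.2. Problem statement, kernels and central paths

Let $f:\mathcal S^n\to\mathbb R$ be convex and $C^2$, and let $\mathcal A$ be a surjective linear map. We consider
$$
(P)\qquad \min f(X):\quad X\in\mathcal F=\{X\in\mathcal S^n:\ \mathcal AX=b,\ X\succeq0\}.
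$$
We always assume that the optimal set $\mathcal F^*$ is nonempty and compact, and that $\mathcal F$ contains a positive definite matrix. The optimal value is $f^*$. The problem is called *linear* or *analytic* when $f$ is.

As in [14], a *kernel* is a closed convex function $\upsilon$ with domain $(0,\infty)$ or $[0,\infty)$, which is $C^3$ on $(0,\infty)$ and satisfies $\upsilon''>0$ and $\upsilon'(0^+)=-\infty$. If $\upsilon(0)=\infty$ we require $\upsilon'(\infty)=0$, and otherwise we require bounded sublevel sets. An *analytic kernel* is one that is analytic on $(0,\infty)$. We use throughout
$$
g=-\upsilon',\qquad \gamma=g^{-1},\qquad k(s)=sg(s).
$$
The inverse function $\gamma$ is defined at least on $(0,\infty)$. If $\upsilon(0)<\infty$, then $k(s)\le\int_0^sg$, so (K1) holds with $\kappa=0$.

The *primal central path* $X(\mu)$, $\mu>0$, minimizes $f+\mu\operatorname{trace}\upsilon(\cdot)$ on $\mathcal F$. Together with the *dual central path* $S(\mu)$, it is the unique solution of
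$$
X\in\mathcal F,\quad X\succ0,\quad S=\mu g(X),\quad \nabla f(X)-S\perp\operatorname{Ker}\mathcal A.\tag{3}
$$
We omit the multiplier of $\mathcal AX=b$, which is a linear function of $\nabla f(X)-S$.

The paths are continuous by the implicit function theorem. By [14, Propositions 3.1 and 3.3], they are bounded as $\mu\to0$, and each cluster point satisfies $\bar X\in\mathcal F^*$, $\bar S\succeq0$ and $\langle\bar X,\bar S\rangle=0$. Convergence of a path always refers to $\mu\to0$.

For $X=X(\mu)$ and $X^*\in\mathcal F^*$, convexity and (3) give
$$
0\le f(X)-f^*\le\mu\big(\operatorname{trace}k(X)-\langle g(X),X^*\rangle\big).\tag{4}
$$
Under (K1) this implies $f(X)-f^*\lesssim\mu$, because $g$ is bounded below on bounded sets. If $\kappa=0$, and $s_0$ is such that $k>0$ on $(0,s_0]$, then
$$
k(r)=\min_{[r,s_0]}k\quad\text{for some arbitrarily small values of } r.\tag{5}
$$
Hence $\omega(a)\ge1$ under (K1) and (K2).

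### 2.3. Tame functions, regular variation and approximation

A function is *tame* if it is definable in some o-minimal expansion of $\mathbb R_{\rm an}$, the real field with restricted analytic functions. Examples are the functions built from powers, exponentials and logarithms. We use the following facts from [8].

- A definable function on $(0,s_0)$ is $C^1$ and monotone near $0$. In particular, it has a limit in $[-\infty,\infty]$.
- A definable family of nonempty sets has a definable selection.
- In $\mathbb R_{\rm an}$, a function that is positive near $0$ is $\asymp s^a$ for some rational $a$.
- For an analytic problem, $\operatorname{dist}(X,\mathcal F^*)\le C(f(X)-f^*)^\rho$ on each bounded part of $\mathcal F$, for some $\rho>0$ (Łojasiewicz's inequality).

A function $\phi$, positive and continuous near $0$, is *regularly varying* with index $\rho$ if $\phi(\lambda s)/\phi(s)\to\lambda^\rho$ for all $\lambda>0$. The convergence is then locally uniform in $\lambda$, and $\phi(s)=s^{\rho+o(1)}$. If $\rho=0$, then $\phi$ is *slowly varying*, and Potter's bound $\phi(t)\le2(t/s)^{1/2}\phi(s)$ holds for small $s\le t$. See [4, Chapter 1].

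Whitney's theorem [15] approximates a $C^1$ function on an open interval, together with its derivative, by an analytic function, within any positive continuous tolerance. Apply it to $g$, with a tolerance that is below $|g'|$ and tends to $0$ at both ends. This gives the following statement.

**Lemma 2.1.** For every kernel $\upsilon$ and every continuous $\varepsilon:(0,\infty)\to(0,\infty)$, there is an equivalent analytic kernel $\tilde\upsilon$ with $|\tilde\upsilon'-\upsilon'|<\varepsilon$.

## 3. CONVERGENT CENTRAL PATHS

### 3.1. Kernels close to a tame function

We start with the argument of [10].

**Proposition 3.1.** If $f$ is analytic and $g$ is tame on each interval $(0,R]$, then the primal-dual path converges.

*Proof.* By (3), the path is a bounded definable curve for small $\mu$. □

The next theorem only asks that the axis-parallel rectangles fitting between the graph of $g$ and a tame graph have vanishing area near $s=0$. The same quantity underlies the enlargements of monotone operators in [6].

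**Theorem 3.2.** Let $f$ be analytic. Suppose that a tame function $h$ with $h(0^+)=+\infty$ satisfies
$$
\limsup_{x,y\to0^+}\ (g(x)-h(y))(x-y)\le0.\tag{6}
$$
Then the primal path converges. If moreover $\lim_{s\to0}sh(s)\in(0,\infty]$, then the dual path converges.

*Proof.* Let $R\ge1$ bound $\|X(\mu)\|$ and $\|S(\mu)\|$ for $\mu\le1$, and fix $\varepsilon\in(0,1)$.

*Step 1: a tame substitute for $g$.* Choose $s_1<R$ such that $h$ is continuous and strictly decreasing on $(0,s_1]$, and the product in (6) is at most $\varepsilon$ for $x,y\le s_1$. Choose $s_2<s_1$ with $g(s_2)-g(s_1)\le\varepsilon/R$. Define a continuous nonincreasing tame function $g_\varepsilon$ as follows:

- on $(0,s_2]$, it equals $\max\{h,g(s_1)\}$;
- on $[s_1,R]$, it is a piecewise linear interpolant of $g$ with error at most $\varepsilon/R$;
- on $[s_2,s_1]$, it is affine.

We claim that
$$
T(x,y):=(g(x)-g_\varepsilon(y))(y-x)\ge-\varepsilon\qquad(0<x,y\le R).\tag{7}
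$$
Let $x>y$. If $y\ge s_2$, then $g_\varepsilon(y)\ge g(x)-\varepsilon/R$. If $y<s_2$, use $g_\varepsilon(y)\ge h(y)$ when $x\le s_1$, and $g_\varepsilon(y)\ge g(s_1)$ otherwise. Now let $x<y$. If $y\ge s_1$, then $g_\varepsilon(y)\le g(x)+\varepsilon/R$. If $y<s_1$, then $g_\varepsilon(y)\le\max\{h(y),g(s_1)\}+\varepsilon/R$, provided $s_2$ was taken so close to $s_1$ that $h(s_2)-h(s_1)\le\varepsilon/R$. In all cases $T\ge-2\varepsilon$. Performing the construction with $\varepsilon/2$ gives (7).

*Step 2: comparison of the paths.* Let $\upsilon_\varepsilon'=-g_\varepsilon$, and minimize $f+\mu\operatorname{trace}\upsilon_\varepsilon(\cdot)$ on $\mathcal F\cap\{Y\preceq RI\}$. The minimizers are positive definite, because $g_\varepsilon(0^+)=\infty$. They are characterized by a variational inequality involving only $\nabla f$ and $g_\varepsilon$. Hence there is a definable selection $Y(\mu)$ of minimizers, and it converges.

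Test this variational inequality at $X=X(\mu)$, and use (3) and the monotonicity of $\nabla f$. We obtain $\langle g(X)-g_\varepsilon(Y),Y-X\rangle\le0$, that is, $\sum P_{ij}T(x_i,y_j)\le0$. With (7), this gives for every $t>0$
$$
\sum\{P_{ij}:\ T(x_i,y_j)\ge t-2\varepsilon\}\le 2n\varepsilon/t.\tag{8}
$$

*Step 3: the primal path.* Fix $\delta>0$. If $|x-y|\ge\delta$ and $z=(x+y)/2$, then
$$
T(x,y)=(g(x)-g(z))(y-x)+2T(z,y)\ge t_\delta-2\varepsilon,
$$
where $t_\delta>0$ depends only on $g$, $R$ and $\delta$. By (1) and (8),
$$
\|X(\mu)-Y(\mu)\|^2\le n\delta^2+2nR^2\varepsilon/t_\delta .
$$
Thus $X(\cdot)$ is a uniform limit of convergent curves, and it converges.

*Step 4: the dual path.* The tame function $u^2|(h^{-1})'(u)|$ has a limit at infinity. By l'Hôpital's rule this limit equals $\lim sh(s)$. So $|(h^{-1})'(u)|\ge c_0/u^2$ for large $u$.

Let $a=g(x)\le R/\mu$ and $b=g_\varepsilon(y)$, and suppose that $|\mu a-\min\{\mu b,R\}|\ge\delta$. Both $a$ and $b$ are bounded below. So, for small $\mu$, there is an interval $J\subset[\delta/(4\mu),R/\mu]$ of length $\delta/(2\mu)$ between them, and $g_\varepsilon=h$ near $h^{-1}(J)$. Let $b'$ be the midpoint of $J$, and let $y'=h^{-1}(b')$. The numbers $a-b'$ and $y-y'$ have the same sign, and
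$$
|a-b'|\ge\frac{\delta}{4\mu},\qquad |y-y'|\ge\frac{\delta}{4\mu}\cdot\frac{c_0\mu^2}{R^2}.
$$
Therefore
$$
(a-b')(y-x)=(a-b')(y-y')+T(x,y')\ge t'_\delta-\varepsilon,\qquad t'_\delta=\frac{c_0\delta^2}{16R^2}.
$$
Since $(a-b)/(a-b')\ge1$, we get $T(x,y)\ge t'_\delta-\varepsilon$ whenever $\varepsilon<t'_\delta$.

The curve $\tilde S=\min\{\mu g_\varepsilon,R\}(Y)$ is bounded and definable, so it converges. By (1) and (8),
$$
\limsup_{\mu\to0}\|S-\tilde S\|^2\le n\delta^2+8nR^2\varepsilon/t'_\delta .
$$
Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $S(\mu)$ has a single cluster point. □

**Corollary 3.3.** If $f$ is analytic and (K1) holds, then the primal path converges. If $\kappa>0$, the dual path converges too.

*Proof.* Take $h(s)=\kappa/s+s^{-1/2}$. For small $x,y$, the product in (6) is at most $\big(\sqrt{k(x)}-\sqrt{yh(y)}\big)^2$, which tends to $0$. □

### 3.2. The case $\kappa=0$

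Here the primal limit can be identified, as in [14, Theorem 3.2].

**Lemma 3.4.** Let $\kappa=0$. Then $X(\mu)$ converges to a matrix $\bar X$ whose range contains the range of every $X^*\in\mathcal F^*$, and
$$
\langle\bar G,X^*-\bar X\rangle\le0\qquad(X^*\in\mathcal F^*).
$$
Here $\bar G$ equals $g(\bar X)$ on the range of $\bar X$ and vanishes on its kernel.

*Proof.* Take a sequence along which $X(\mu)\to\bar X$ and the eigenvectors $p_i$ of $X(\mu)$ converge. By (4),
$$
\sum_i g(x_i)\,p_i^\top X^*p_i\le\sum_i k(x_i).
$$
The right side is bounded, so $p_i^\top X^*p_i\to0$ whenever $x_i\to0$. This proves the inclusion of ranges. Dropping these nonnegative terms and passing to the limit gives the stated inequality.

Thus all cluster points have the same range $E$, and each minimizes the strictly convex function $\operatorname{trace}\upsilon(X|_E)$ on $\mathcal F^*$. So there is only one. □

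**Theorem 3.5.** If $f$ is analytic, $\kappa=0$ and (K2) holds, then the dual path converges.

*Proof.* *Step 1: fixing the primal limit.* Let $\bar X+W$ be the affine hull of $\mathcal F^*$, and let $\Pi$ be the orthogonal projection onto $W$. By analyticity, $f$ is constant on $\bar X+W$. By convexity, it is then invariant under translations by $W$. Lemma 3.4 gives $\pm H\preceq C\|H\|\bar X$ for $H\in W$. Hence $\bar X$ is in the relative interior of $\mathcal F^*$, and $\bar G\perp W$.

Let $(P')$ be $(P)$ with the additional constraint $\Pi(X-\bar X)=0$. Its only solution is $\bar X$. It is strictly feasible: if $X^0\in\mathcal F$ is positive definite, take $\bar X+t(I-\Pi)(X^0-\bar X)$ with $t>0$ small.

Let $X_0(\varepsilon)$ be the logarithmic central path of $(P')$. It is definable in $\mathbb R_{\rm an}$. Its dual path is bounded, so $X_0\succeq c_0\varepsilon I$. By (4), $\langle X_0^{-1},\bar X\rangle\le n$. Each eigenvalue of $X_0$ is $\asymp\varepsilon^{a_j}$ for one of finitely many rationals $0=a_0<\dots<a_l\le1$.

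*Step 2: a definable model.* Put $\omega(0)=\omega(1)=1$, and fix a small rational $\rho_0>0$. Define $q_\varepsilon(s)=s/\omega(a_j)$ on $[\varepsilon^{a_j+\rho_0},\varepsilon^{a_j-\rho_0}]$. Prolong the interval with $j=0$ to $\infty$ and the one with $j=l$ to $0$, and interpolate linearly in the gaps. For small $\varepsilon$, all slopes of $q_\varepsilon$ lie between two positive constants. So $\psi=1/q_\varepsilon$ satisfies, uniformly in $\varepsilon$,
$$
\psi(s)\asymp\frac1s,\qquad \frac{\psi(x)-\psi(y)}{y-x}\asymp\frac1{xy}.\tag{9}
$$
Let $Y=Y(\varepsilon)$ be the central point of $(P')$, with parameter $\varepsilon$, for the barrier whose derivative is $-\psi$. Monotonicity of $\nabla f$ gives $\langle X_0^{-1}-\psi(Y),Y-X_0\rangle\le0$, whence
$$
\langle X_0^{-1},Y\rangle+\langle Y^{-1},X_0\rangle\le C.
$$
Thus $c_0X_0\preceq Y\preceq CX_0$. In particular, $Y$ is bounded and definable in $\mathbb R_{\rm an}$, and $\langle\psi(Y),\bar X\rangle\le C$.

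As in (4), $f(Y)-f^*\lesssim\varepsilon$. So $\|Y-\bar X\|\lesssim\varepsilon^\rho$ for some $\rho>0$, which we may decrease below. The curve $\varepsilon\psi(Y)$ is bounded and definable, and therefore converges.

*Step 3: comparison of $g$ and $\psi$.* Given $\mu$, take $\varepsilon=\gamma(1/\mu)$ and $K=k(\varepsilon)$. Then $\mu=\varepsilon/K$, $K\to0$ and $K=\varepsilon^{o(1)}$.

Let $\lambda>0$ be a lower bound for the nonzero eigenvalues of $\bar X$. Let $g_*$ be a locally Lipschitz function that vanishes on $[0,\lambda/8]$ and equals $g$ on $[\lambda/4,\infty)$.

Suppose that $\frac12Y\preceq Z\preceq\frac32Y$. Each eigenvalue $s$ of $Z$ is either at least $\lambda/3$, or $\asymp\varepsilon^{a_j}$ with $j\ge1$. In the second case (K2) gives $g(s)/K\sim\psi(s)$. Hence
$$
K^{-1}g(Z)=\psi(Z)+K^{-1}g_*(Z)+E_1+E_2,\qquad \|Z^{1/2}E_1Z^{1/2}\|\to0,\quad\|E_2\|\le C.\tag{10}
$$

*Step 4: $\|X(\mu)-Y\|_Y\to0$.* Suppose that this norm exceeds some $\delta\in(0,\frac12)$ along a sequence $\mu\to0$. Let $Z=Y+\Delta$ be the point of the segment $[Y,X(\mu)]$ with $\|\Delta\|_Y=\delta$. The penalized objective is nonincreasing along this segment, so
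$$
\langle\nabla f(Y),\Delta\rangle\le\langle\nabla f(Z),\Delta\rangle\le\mu\langle g(Z),\Delta\rangle .
$$
On the other hand, $\nabla f(Y)\perp W$, and $\Delta-\Pi\Delta$ satisfies the homogeneous equality constraints of $(P')$. Thus
$$
\varepsilon^{-1}\langle\nabla f(Y),\Delta\rangle=\langle\psi(Y),\Delta-\Pi\Delta\rangle\ge\langle\psi(Y),\Delta\rangle-C\|\Delta\| .
$$
By (1) and (9), $\langle\psi(Y)-\psi(Z),\Delta\rangle\gtrsim\langle Y^{-1}-Z^{-1},\Delta\rangle\gtrsim\delta^2$. Combining these inequalities with (10) gives
$$
c_0\delta^2\le K^{-1}\langle g_*(Z),\Delta\rangle+C\|\Delta\|+o(1).\tag{11}
$$

By convexity, $f(Z)-f^*\lesssim\mu\lesssim\sqrt\varepsilon$. Łojasiewicz's inequality gives $Z^*\in\mathcal F^*$ with $\|Z-Z^*\|\lesssim\varepsilon^\rho$. Put $H=Z^*-\bar X\in W$, so that $\|\Delta-H\|\lesssim\varepsilon^\rho$.

On the range of $\bar X$, the spectra of $Z^*$ and $\bar X$ lie in a fixed interval $[\lambda/4,C]$, where $g'\le-c_0$. Also, $g_*(\bar X)=\bar G\perp H$. By (1),
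$$
\langle g_*(Z),\Delta\rangle=\langle g_*(Z^*)-g_*(\bar X),H\rangle+O(\varepsilon^\rho)\le-c_0\|H\|^2+O(\varepsilon^\rho).
$$
Since $\varepsilon^\rho/K\to0$, the right side of (11) is at most
$$
C\|H\|-c_0\|H\|^2/K+o(1)\le CK+o(1).
$$
This tends to $0$, a contradiction.

*Step 5: conclusion.* We may now apply (10) to $Z=X=X(\mu)$. This gives $S(\mu)=\varepsilon\psi(X)+o(1)$. All eigenvalues of $X$ and $Y$ are $\gtrsim\varepsilon$, so (1) and (9) yield
$$
\|\varepsilon\psi(X)-\varepsilon\psi(Y)\|^2\lesssim\langle Y^{-1}-X^{-1},X-Y\rangle\to0 .
$$
Hence $S(\mu)$ has the same limit as $\varepsilon\psi(Y)$. □

## 4. DIVERGENT CENTRAL PATHS

### 4.1. A pair of test problems

In the example of [11], a $2\times2$ block lets a vanishing variable displace the limit of the path. We use this mechanism to measure the kernel.

Fix $c,d\in\mathbb R^m$ with all $c_j>0$. Consider the matrices of order $m+5$
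$$
U=\operatorname{Diag}\left(\begin{pmatrix}1&w\\w&r_1\end{pmatrix},\begin{pmatrix}y&z\\z&r_2\end{pmatrix},1-y,u_1,\dots,u_m\right),\qquad w=c^\top u,\quad z=d^\top u,
$$
$$
V=\operatorname{Diag}\left(\begin{pmatrix}q_1&-\xi/2\\-\xi/2&1\end{pmatrix},\begin{pmatrix}q_2&-\eta/2\\-\eta/2&1\end{pmatrix},q_2,v_1,\dots,v_m\right),\qquad v=\xi c+\eta d,
$$
and the linear problems
$$
(Q)\quad\min\{r_1+r_2:\ U\succeq0\},\qquad\qquad (Q^*)\quad\min\{q_1+q_2:\ V\succeq0\}.
$$
Both are strictly feasible. The optimal set of $(Q)$ is the segment $0\le y\le1$, with all other variables zero. That of $(Q^*)$ is a point. Writing out (3) shows that

- for $(Q)$, we have $(X,S)=(U,V)$, and $V=\phi(U)$ with $\phi=\mu g$;
- for $(Q^*)$, we have $(X,S)=(V,U)$, and $V=\phi(U)$ with $\phi=\gamma(\cdot/\mu)$.

So $y$ is a primal coordinate in $(Q)$ and a dual coordinate in $(Q^*)$. Let $\Lambda$ be the larger eigenvalue of the second block of $U$.

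**Lemma 4.1.** In both problems, all variables except $y$ tend to $0$ with $\mu$, and $u_j,v_j,\xi$ are eventually positive. The cluster points of $y$ lie in $[\frac12,1]$, and $\Lambda-y\to0$. Moreover,
$$
\xi\sim2w,\qquad\eta\sim2z/y,\tag{12}
$$
and for small $\mu$
$$
z\eta=2(\Lambda-r_2)\big(\phi(1-y)-\phi(\Lambda)\big).\tag{13}
$$
In particular, for small $\mu$, $y=\frac12$ whenever $z=0$.

*Proof.* We have $\langle U,V\rangle=r_1+r_2+q_1+q_2$. Cluster points are positive semidefinite and complementary, so all variables except $y$ tend to $0$, and $\limsup y\le1$. One of $u_j,v_j$ is a positive primal entry tending to $0$, and the other is its image under $\mu g$. Hence both are eventually positive.

For small $\mu$, the $2\times2$ blocks of $V$ are not scalar, so neither are those of $U$. Formula (2) for the second block gives, with $\beta>0$,
$$
\eta=2\beta z,\qquad\beta(y-r_2)=1-q_2,\qquad q_2-\phi(\Lambda)=\beta(\Lambda-y).
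$$
Thus $y>r_2$ and $y\le\Lambda\le y+|z|$. Since $q_2=\phi(1-y)$ and $(\Lambda-y)(\Lambda-r_2)=z^2$, we obtain (13). Its left side is nonnegative, so $\Lambda\ge1-y$, and $\liminf y\ge\frac12$.

This gives the second relation in (12). The first block gives $\xi=2w(1-q_1)/(1-r_1)$ in the same way. Finally, if $z=0$, then $\Lambda=y$, and (13) forces $1-y=y$. □

The following notation treats the two problems together.

| | $\Gamma$ | $F$ | $F_\infty$ | $(\hat u,\hat w,\hat z)$ |
|---|---|---|---|---|
| $(Q)$ | $\gamma$ | $\xi/\mu$ | $\infty$ | $(u,w,z)$ |
| $(Q^*)$ | $g$ | $\xi$ | $0$ | $(u,w,z)/\mu$ |

With $\theta=\eta/\xi$, we have in both cases
$$
\hat u_j=\Gamma\big(F(c_j+\theta d_j)\big),\qquad\theta\sim\frac{\hat z}{y\hat w}.\tag{14}
$$
So $\theta$ is bounded and $F\to F_\infty$. By continuity, every sequence of positive numbers tending to $F_\infty$ is eventually attained by $F$, along a sequence $\mu\to0$. The same holds for $u_j$ and sequences tending to $0$.

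**Proposition 4.2.** If the primal path of $(Q)$ converges for $m=1$ and $c=d=1$, then $k(s)$ has a limit in $[0,\infty]$.

*Proof.* Here $w=z=u$, $g(u)=F(1+\theta)$ and $\theta\sim1/y$. Hence $z\eta/\mu=uF\theta\sim k(u)/(1+y)$, and (13) becomes
$$
k(u)\sim2y(1+y)\big(g(1-y)-g(\Lambda)\big).
$$
If $y$ converges, then the right side has a limit in $[0,\infty]$. □

### 4.2. Perturbations of the kernel

In this subsection, $g$ is assumed to be regularly varying whenever $(Q^*)$ is considered. Put
$$
D(F,\theta)=\sum_jd_j\,\Gamma\big(F(c_j+\theta d_j)\big).
$$
This function is nonincreasing in $\theta$, and $\hat z=D(F,\theta)$ on the path. We call a sequence $(F_\nu,\theta_\nu)$, with $F_\nu\to F_\infty$ and $0<\theta_\nu\le1$, *detectable* if
$$
F_\nu\gamma(F_\nu)\theta_\nu^2\to\infty\quad\text{for }(Q),\qquad\qquad
\frac{F_\nu\, g(F_\nu^2\theta_\nu^2)}{g(F_\nu)}\to0\quad\text{for }(Q^*).
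$$
This property persists when all $\theta_\nu$ are multiplied by a constant in $(0,1)$.

**Lemma 4.3.** Assume that all $c_j>\frac12$, that $c_1\le1$ and that $d_1<0$. Suppose that $D(\cdot,0)$ has zeros tending to $F_\infty$, and that
$$
D(F_\nu,\theta_\nu)>\theta_\nu\,\Gamma(F_\nu/2)\tag{15}
$$
for a detectable sequence with $\theta_\nu\to0$. Then $y$ diverges.

*Proof.* The numbers $\theta$ and $\hat z=D(F,\theta)$ have the same sign. So $D(F,0)=0$ forces $z=0$, and hence $y=\frac12$. If $y$ converges, its limit must therefore be $\frac12$. Assume this, and consider points of the path where $F=F_\nu$.

We claim that $\theta\gtrsim\theta_\nu$. Indeed, if $\theta<\theta_\nu$, then $\hat z>\theta_\nu\Gamma(F_\nu/2)$ by (15). It follows that $0<\theta<\theta_\nu$, so $\hat w\lesssim\Gamma(F_\nu/2)$, and (14) proves the claim. Since $c_1+\theta d_1\le1$, we also have $\hat w\gtrsim\Gamma(F_\nu)$.

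For $(Q)$, these estimates give
$$
z\eta/\mu=F\theta\hat z\asymp F\theta^2\hat w\to\infty .
$$
But (13) and $y\to\frac12$ give $z\eta/\mu\to0$.

For $(Q^*)$, they give $z\eta\asymp\eta^2\gtrsim F_\nu^2\theta_\nu^2$ and $1/\mu=\hat w/w\gtrsim g(F_\nu)/F_\nu$. By (13), $z\eta\le2\gamma(1/(3\mu))$. Applying $g$ and using regular variation, we obtain
$$
g(F_\nu^2\theta_\nu^2)\gtrsim1/\mu\gtrsim g(F_\nu)/F_\nu .
$$
This contradicts detectability. □

**Lemma 4.4.** Let $F_\nu\to F_\infty$ and $a_\nu=\Gamma(F_\nu)-\Gamma(2F_\nu)$. Suppose that $(F_\nu,a_\nu/\Gamma(F_\nu))$ is detectable, and that for some $M$
$$
\Gamma(F_\nu/2)-\Gamma(4F_\nu)\le Ma_\nu .\tag{16}
$$
Then $y$ diverges for some $c,d\in\mathbb R^3$ and some analytic kernel equivalent to $\upsilon$.

*Proof.* The decreasing functions
$$
\Gamma_\nu(x)=\big(\Gamma(xF_\nu)-\Gamma(2F_\nu)\big)/a_\nu
$$
are uniformly bounded on $[\frac12,4]$. By Helly's selection theorem, we may assume that they converge pointwise to a nonincreasing function $\Gamma_\infty$. It satisfies $\Gamma_\infty(1)=1$ and $\Gamma_\infty(2)=0$.

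Choose continuity points $c_1\in(\frac12,1)$ and $c_3\in(2,4)$ of $\Gamma_\infty$. Choose a level $\ell\in(0,1)$ that $\Gamma_\infty$ takes at most once. There is $c_2\in[1,2]$ with $\Gamma_\infty>\ell$ to its left and $\Gamma_\infty<\ell$ to its right. Define $\alpha\in(0,1)$ by
$$
\alpha\Gamma_\infty(c_1)+(1-\alpha)\Gamma_\infty(c_3)=\ell,
$$
and put $d=(-\alpha,1,\alpha-1)$. Let
$$
D_\nu(\delta,\theta)=\Gamma_\nu(c_2+\delta+\theta)+d_1\Gamma_\nu(c_1+\theta d_1)+d_3\Gamma_\nu(c_3+\theta d_3).
$$
For every small $\delta>0$ there is $\zeta\in(0,\delta)$ such that, for all large $\nu$,
$$
D_\nu(\delta,0)<0,\qquad D_\nu(-\delta,\zeta)>(1+M)\zeta .\tag{17}
$$
Pass to a sufficiently sparse subsequence. We may then assume that (17) holds for each $\nu$ with small numbers $\delta_\nu,\zeta_\nu\to0$, that the intervals $[F_\nu/2,4F_\nu]$ are disjoint, and that $(F_\nu,\theta_\nu)$ is detectable for $\theta_\nu=\zeta_\nu a_\nu/\Gamma(F_\nu)\le\zeta_\nu$.

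Let $\chi\ge0$ be smooth, compactly supported in $(c_1,c_3)$, and equal to $1$ near $c_2$. Define
$$
\tau(F)=F+\sum_\nu(-1)^\nu\delta_\nu F_\nu\,\chi(F/F_\nu),\qquad\tilde\Gamma=\Gamma\circ\tau .
$$
The map $\tau$ is an increasing diffeomorphism with $\tau(F)\sim F$ as $F\to F_\infty$. Thus $\tilde\Gamma$ corresponds to the kernel with $\tilde g=\tau^{-1}\circ g$ for $(Q)$, and with $\tilde g=g\circ\tau$ for $(Q^*)$. This kernel is equivalent to $\upsilon$; in the second case this follows from regular variation.

Let $\tilde D$ be the associated function, and recall that $\sum d_j=0$. For even $\nu$, (17) gives $\tilde D(F_\nu,0)<0$. For odd $\nu$, (16) and (17) give
$$
\tilde D(F_\nu,0)\ge\tilde D(F_\nu,\theta_\nu)\ge a_\nu D_\nu(-\delta_\nu,\zeta_\nu)>(1+M)\theta_\nu\Gamma(F_\nu)\ge\theta_\nu\tilde\Gamma(F_\nu/2).
$$
For odd $\nu$ we also have $\tilde\Gamma(F_\nu)>\Gamma(F_\nu)/2$, so the odd terms remain detectable.

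For each $\nu$, these are finitely many strict inequalities, and they concern the kernel near points that tend to $0$. By Lemma 2.1, they all persist for an equivalent analytic kernel. For that kernel $D(\cdot,0)$ changes sign infinitely often, and Lemma 4.3 applies. □

**Proposition 4.5.**

(i) If $k(s)\to\infty$, then some equivalent analytic kernel has a divergent primal path in a linear problem of order $8$.

(ii) If $\kappa=0$, $g$ is regularly varying and $\liminf k(s^2)/k(s)=0$, then some equivalent analytic kernel has a divergent dual path in a linear problem of order $8$.

*Proof.* We use a selection principle. Let $0<b_j\lesssim2^j$, and suppose that $\lambda^jb_j$ is unbounded for some $\lambda\in(1,2]$. Then there is a subsequence along which $\lambda^jb_j\to\infty$ and $b_{j\pm1}\le4b_j$. Indeed, given $i$, let $j$ maximize $4^{-|j-i|}b_j$. Then $\lambda^jb_j\ge\lambda^ib_i$, and the bounds on $b_{j\pm1}$ follow from maximality.

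(i) Let $b_j=\sqrt{\gamma(2^j)}-\sqrt{\gamma(2^{j+1})}$. If $2^{j/2}b_j$ were bounded, summation would bound $2^j\gamma(2^j)=k(\gamma(2^j))$. So the selection principle applies with $\lambda=\sqrt2$. For the selected $F=2^j$ and $a=\gamma(F)-\gamma(2F)$, we have
$$
a\ge b_j\sqrt{\gamma(F)},\qquad\sqrt{\gamma(F/2)}-\sqrt{\gamma(4F)}\le9b_j,\qquad\sqrt{\gamma(F/2)}\le5\sqrt{\gamma(F)} .
$$
Hence (16) holds, and $Fa^2/\gamma(F)\ge2^jb_j^2\to\infty$. Apply Lemma 4.4 to $(Q)$.

(ii) Let $-p\le0$ be the index of $g$. If $p>0$, choose $F_\nu\to0$ with $k(F_\nu^2)/k(F_\nu)\to0$. Then (16) holds and $a_\nu\asymp g(F_\nu)$. Detectability follows from $Fg(F^2)/g(F)=k(F^2)/k(F)$.

If $p=0$, let $b_j=g(2^{-j})-g(2^{1-j})$. Since $\sum b_j=\infty$, the selection principle applies with $\lambda=2$. The selected $F=2^{-j}$ satisfy (16), and eventually $a/g(F)\ge F^2$. They are detectable because $Fg(F^6)\to0$. In both cases, apply Lemma 4.4 to $(Q^*)$. □

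### 4.3. Necessary conditions for dual convergence

**Proposition 4.6.** Let $\kappa=0$, and suppose that the dual path converges in every linear problem. Then $g$ is regularly varying. If moreover $\liminf k(s^2)/k(s)>0$, then (K2) holds.

*Proof.* *Step 1: regular variation.* For $\lambda>1$, minimize $x$ subject to $\operatorname{Diag}(x,\lambda x)\succeq0$. Here $1/S_{11}=1+\lambda g(\lambda x)/g(x)$, so $g(\lambda x)/g(x)$ has a limit $L(\lambda)\le1$. If $L(\lambda)<1/\lambda$, then $k$ would grow along a geometric sequence tending to $0$, which is impossible. As $L$ is multiplicative and monotone, $L(\lambda)=\lambda^{-p}$ with $0\le p\le1$.

Assume from now on that $k(s^2)\gtrsim k(s)$. Since $k(s)=s^{1-p+o(1)}$, we get $p=1$. So $k$ is slowly varying.

*Step 2: a chain of blocks.* Fix integers $m\ge2$ and $N_1,\dots,N_{m-1}\ge1$. Put $x_0=1$, and minimize $r=x_m$ subject to
$$
X=\operatorname{Diag}(B_1,\dots,B_{m-1},\,x_1I_{N_1},\dots,x_{m-1}I_{N_{m-1}},\,x_m)\succeq0,\qquad B_i=\begin{pmatrix}x_{i-1}&x_i\\x_i&x_{i+1}\end{pmatrix}.
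$$
Feasibility implies $x_i\le r^{i/m}$, so the solution is unique. For each $r>0$, the values $x_i'=2^{-i(m-i)}r^{i/m}$ give a strictly feasible matrix $X'$.

On the path, (4) gives $r\lesssim\mu$. Since $S$ is bounded, all eigenvalues of $X$ are eventually at least $r^2$. Take $X'$ with the same $r$ as $X$. Then (3) gives $\langle g(X),X'\rangle=\operatorname{trace}k(X)\le C$, so $g(x_i)x_i'\le C$. Consequently $x_i=r^{i/m+o(1)}$.

Let $\Lambda_i>\sigma_i$ be the eigenvalues of $B_i$, and put
$$
\pi_i=\frac{x_i^2}{x_{i-1}x_{i+1}},\qquad e_i=-x_i\,g(B_i)_{12}.
$$
Then $\Lambda_i\sim x_{i-1}$ and $\sigma_i\sim(1-\pi_i)x_{i+1}$, and (2) gives
$$
e_i\sim k(\sigma_i)\,\frac{\pi_i}{1-\pi_i}.\tag{18}
$$
The eigenvectors of $B_i$ are within $O(r^{1/(2m)})$ of the coordinate axes, whereas $k=r^{o(1)}$ at every vanishing eigenvalue. Hence $k(B_i)_{22}\sim k(\sigma_i)$, and $k(B_i)_{11}\sim k(x_{i-1})$ for $i\ge2$.

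*Step 3: the optimality conditions.* Multiply the stationarity equation for $x_i$ by $x_i$, and use $k(B_i)=B_ig(B_i)$. With $e_0=e_m=0$, and omitting terms that contain $B_0$ or $B_m$, we get
$$
2e_i-e_{i-1}-e_{i+1}=b_i:=N_ik(x_i)+k(B_{i-1})_{22}+k(B_{i+1})_{11}\qquad(1\le i<m),
$$
$$
r/\mu=k(r)+k(B_{m-1})_{22}+e_{m-1}.
$$
Solving the first system gives $e:=e_{m-1}=\sum_{i<m}\frac imb_i$, and $e_i\asymp e$ for $1\le i<m$.

We claim that $k(\sigma_i)=(1+o(1))k(x_{i+1})+o(e)$. It suffices to check this along sequences on which $\pi_i$ converges. If the limit is below $1$, it follows from slow variation. If $\pi_i\to1$, then $k(\sigma_i)\asymp(1-\pi_i)e$ by (18), and Potter's bound gives $k(x_{i+1})\lesssim(1-\pi_i)^{1/2}e$. Both terms are then $o(e)$.

Let $n_i$ be the number of blocks $B_j$ having $x_i$ on their diagonal. The claim yields
$$
e\sim\sum_{i<m}\frac im(N_i+n_i)\,k(x_i),\qquad\frac1{\mu g(r)}\sim2+\frac e{k(r)} .
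$$

*Step 4: passing to the limit.* The number $\mu g(r)$ is an entry of $S$, so $e/k(r)$ has a limit $\ell\in[0,\infty]$. By (5), $\ell>0$. Therefore $k(\sigma_i)\lesssim e$ for all $i$, and (18) gives $\pi_i\gtrsim1$. The second differences of $i\mapsto\log x_i$ are then bounded, so $x_i\asymp r^{i/m}$. By slow variation,
$$
\sum_{i<m}\frac im(N_i+n_i)\,\frac{k(r^{i/m})}{k(r)}\longrightarrow\ell .\tag{19}
$$

To see that $\ell$ is finite, put $I(t)=\int_t^{2t}k(\exp(-u))\,du/u$. Our assumption gives $I(t/2)\lesssim I(t)$ as $t\to\infty$. Covering $[at,2at]$ by two intervals of the form $[2^{-j}t,2^{1-j}t]$ gives $I(at)\lesssim I(t)$ for each $a\in(0,1)$. If $\ell=\infty$, integration of (19) would contradict this.

Finally, compare (19) for two choices of the $N_i$ that differ only in $N_j$. This shows that $k(r^{j/m})/k(r)$ has a finite limit. □

## 5. CLASSIFICATION OF THE KERNELS

### 5.1. The main theorems

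**Theorem 5.1.** For a kernel $\upsilon$, the following statements are equivalent.

(a) Condition (K1) holds.

(b) For every equivalent kernel, the primal path of every analytic problem converges.

(c) For every equivalent analytic kernel, the primal path of every linear problem of order at most $8$ converges.

If $\liminf k(s)<\infty$, they are also equivalent to:

(d) For $\upsilon$ itself, the primal path of every linear problem converges.

*Proof.* Corollary 3.3 shows that (a) implies (b), which contains (c) and (d). Assume (c). By Lemma 2.1, we may take $\upsilon$ analytic. Proposition 4.2 shows that $k$ has a limit, and Proposition 4.5(i) shows that the limit is finite. If $\liminf k<\infty$, then (d) implies (a) by Proposition 4.2. □

**Theorem 5.2.** For a kernel $\upsilon$, the following statements are equivalent.

(a) Conditions (K1) and (K2) hold.

(b) For every equivalent kernel, the primal-dual path of every analytic problem converges.

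(c) For every equivalent analytic kernel, the primal-dual path of every linear problem converges.

If $\liminf k(s)<\infty$ and $\liminf k(s^2)/k(s)>0$, they are also equivalent to:

(d) For $\upsilon$ itself, the primal-dual path of every linear problem converges.

*Proof.* Corollary 3.3 and Theorem 3.5 show that (a) implies (b), which contains (c) and (d).

Assume (c), and again take $\upsilon$ analytic. Theorem 5.1 gives (K1), so only the case $\kappa=0$ remains. By Proposition 4.6, $g$ is regularly varying. Proposition 4.5(ii) then forces $\liminf k(s^2)/k(s)>0$, and Proposition 4.6 gives (K2).

Under the two additional hypotheses, (d) implies (a) by Propositions 4.2 and 4.6. □

For a self-concordant barrier of the half-line, $k$ lies between $1$ and the barrier parameter. Its primal-dual paths therefore converge in all linear problems, or in all analytic ones, exactly when $s\upsilon'(s)$ has a limit at $0$.

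### 5.2. The threshold for power barriers

In the class of a power barrier, convergence depends on lower-order terms. The critical order is the one given by (6).

**Theorem 5.3.** Let $g(s)\sim s^{-p}$ with $p>1$, and put
$$
E(s)=s^{(p+1)/2}\big(g(s)-s^{-p}\big).
$$
If $E$ has a finite limit at $0$, then the primal-dual path of every analytic problem converges. If $E$ has no limit in $[-\infty,\infty]$, then the primal path diverges in a linear problem of order $7$ that depends only on $p$.

*Proof.* Suppose that $E\to E_0\in\mathbb R$, and let $h(s)=s^{-p}+E_0s^{-(p+1)/2}$. Take $x,y$ small. If $y>2x$, the product in (6) is negative. If $y\le2x$, it is at most
$$
-c_0x^{-p-1}(x-y)^2+o\big(x^{-(p+1)/2}\big)|x-y|\le o(1).
$$
So Theorem 3.2 applies.

For the second assertion, consider $(Q)$ with $c=(2^p,1)$ and $d=(2,-1)$, and suppose that $y$ converges. Write $g(s)=s^{-p}\exp\delta(s)$, where $\delta(s)\to0$. Put $\zeta=z/u_2$, so that $u_1=u_2(1+\zeta)/2$. By (14),
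$$
\delta(u_1)-\delta(u_2)=p\log(1+\zeta)+\log\frac{1+2^{1-p}\theta}{1-\theta}.
$$
Both terms on the right have the sign of $z$. Hence $\zeta,\theta\to0$. It follows that $\theta\sim A_1\zeta$ and $\delta(u_1)-\delta(u_2)\sim A_2\zeta$ for some constants $A_1,A_2>0$.

Let $b=(p-1)/2$. Then $z\eta/\mu=zF\theta\sim A_1(\zeta/u_2^b)^2$, and this has a limit in $[0,\infty]$ by (13). By continuity, $\zeta/u_2^b$ has a limit in $[-\infty,\infty]$. Thus
$$
\frac{\delta(u_2)-\delta(u_1)}{u_2^b}\to\ell\in[-\infty,\infty],\qquad\frac{u_1}{u_2}\to\frac12 .
$$
Given a small $s_0$, define $s_{j+1}$ as the value of $u_1$ at a point of the path where $u_2=s_j$. Summing $\delta(s_j)-\delta(s_{j+1})$ over $j\ge0$ gives
$$
\delta(s_0)/s_0^b\to\ell/(1-2^{-b})\qquad(s_0\to0).
$$
For finite $\ell$ this follows by dominated convergence. For infinite $\ell$, all terms have the same sign and the first one suffices. Since $E(s)\sim\delta(s)/s^b$, the function $E$ has a limit. □

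### 5.3. Cauchy trajectories and examples

A *Cauchy trajectory* is a curve $Z(t)\succ0$ in $\mathcal F$ that satisfies
$$
\nabla f(Z)-\tfrac{d}{dt}g(Z)\perp\operatorname{Ker}\mathcal A .
$$
It exists for all $t\ge0$, and it is bounded because $f(Z(t))$ is nonincreasing [14, Theorem 4.2].

**Corollary 5.4.** Condition (K1) holds if and only if, for every kernel equivalent to $\upsilon$, all Cauchy trajectories of all linear problems converge.

*Proof.* For linear $f$, integration shows that $Z(1/\mu)$ satisfies (3) with $f$ replaced by $f+\mu\langle g(Z(0)),\cdot\rangle$. Steps 1–3 of the proof of Theorem 3.2 apply unchanged to this definable family of objectives. So (K1) implies convergence, as in Corollary 3.3.

Conversely, $t\mapsto X(1/(1+t))$ is a Cauchy trajectory when $f$ is linear, so Theorem 5.1 applies. □

**Example 5.5.** The function $\upsilon(s)=-3\log s+\cos(\log s)$ is an analytic kernel, since
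$$
s^2\upsilon''(s)=3+\sin\log s-\cos\log s>0 .
$$
Here $k(s)=3+\sin\log s$ has no limit. By Proposition 4.2, the primal path diverges in a linear problem of order $6$. This disproves [14, Theorem 3.5] as stated. Its conclusion does hold for the four kernels listed there, namely $-\log s$, $1/s$, $s\log s-s$ and $-s^r/r$, by Proposition 3.1.

**Example 5.6.** Suppose that $k(s)\sim(\log(1/s))^{-\beta}$. If $\beta\ge0$, then (K1) and (K2) hold, with $\omega(a)=a^{-\beta}$. All primal-dual paths of analytic problems therefore converge. This covers every kernel equivalent to $-\log s$ or to $\log\log(1/s)$. If $\beta<0$, as for $(\log s)^2$, the class contains an analytic kernel with a divergent primal path.

**Example 5.7.** Let $\upsilon(s)=1/s+s^{-\beta}\sin\log s$ near $0$, with $\beta<1$. Apply Theorem 5.3 with $p=2$. All primal-dual paths of analytic problems converge if $\beta<\frac12$. If $\beta\ge\frac12$, the primal path diverges in a linear problem.

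**Example 5.8.** No finite order of contact with the entropy ensures dual convergence. Fix any $a>0$, and let $g(s)=-\log s+s^a\sin\log s$ near $0$. In $(Q^*)$, take $c=(1,2,4)$ and $d=(-1,2,-1)$. With $\mathrm i=\sqrt{-1}$,
$$
D(F,0)=-\operatorname{Im}\big[(1-2^{a+\mathrm i})^2F^{a+\mathrm i}\big],\qquad D(F,\theta)=D(F,0)+O(\theta).
$$
So $D(\cdot,0)$ has zeros tending to $0$, and $D(F_\nu,0)\gtrsim F_\nu^a$ along some sequence $F_\nu\to0$. The choice $\theta_\nu=F_\nu^{a+1}$ is detectable and satisfies (15) for large $\nu$. By Lemma 4.3 the dual path diverges, although the primal path converges.
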